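# AUTOCONJUGATE REPRESENTATIONS OF MONOTONE OPERATORS BY A SINGLE RECURSION

Claude

*Autonomous unpublished manuscript*

We give a short proof of Penot's theorem that an operator which is monotone for a coupling $c<+\infty$ has a representation equal to its own conjugate. The representation is defined by one formula along a well-ordering, and its properties are read off from that formula.

## 1. INTRODUCTION

Fitzpatrick [**3**] attached to a monotone operator $M$ a convex function $f_M$, which determines $M$ when $M$ is maximal. Let $p_M$ be the conjugate of $f_M$, with the variables interchanged. Is there a function between $f_M$ and $p_M$ which is its own conjugate? Svaiter [**10**] proved that there is one for maximal monotone operators on Banach spaces. Penot [**8**, Theorem 4] proved it for $c$-monotone operators between arbitrary sets. Explicit formulas are known in reflexive spaces ([**2**], and [**9**] under a qualification condition), but they rely on the linear structure. The proofs in [**4**, **8**, **10**] apply Zorn's lemma to a family of functions which majorise their conjugates, and then show that a minimal member is autoconjugate. The simplest proof of this kind that we know is due to Marques Alves and Svaiter [**6**], for real-valued couplings. They check that chains have lower bounds, take a minimal function, suppose it is not autoconjugate, lower it at one point, and check that the new function is still in the family. Properties of $f_M$ and $p_M$ such as those in [**8**, Lemma 2] then give the statement about operators.

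Here the function is written down directly, by formula (4) below, and each of its values is assigned only once. The proof uses no family of functions, no chain, no minimality argument, no averaging or perturbation, and no preliminary lemma on $f_M$ and $p_M$. The axiom of choice is still used, to well-order the underlying set. We assume only that $c$ does not take the value $+\infty$. The proof in [**8**] needs this too, and the statement is false without it (Remark 4).

Two ingredients are borrowed. Taking the maximum of a conjugate and of half the diagonal of the coupling is the one-point step of [**6**, Lemma 2.5]. Making greedy choices along a well-ordering is a classical way to build maximal objects. The simplification comes from combining them, with the conjugate taken over the earlier points only. For related fixed point problems, see Isbell's extremal functions on a metric space [**5**] and the invariant sets of Artstein-Avidan, Sadovsky and Wyczesany [**1**, Theorem 1.4]. None of the results cited is used in our proofs.

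## 2. CONJUGACIES

Let $W$ and $Y$ be sets, let $Z:=W\times Y$, and let $c:Z\to\mathbb R\cup\{-\infty\}$. For $z=(w,y)$ and $z'=(w',y')$ put
$$C(z,z'):=c(w,y')+c(w',y).$$
Thus $C$ is symmetric and $C(z,z)=2c(z)$. Operators $M:W\rightrightarrows Y$ are identified with their graphs.

**Definition 1.** An operator $M\subset Z$ is *$c$-monotone* if
$$C(z,z')\leqslant c(z)+c(z')\qquad\forall z,z'\in M. \tag{1}$$
It is *maximal $c$-monotone* if, in addition, no larger subset of $Z$ is $c$-monotone.

The *conjugate* of $f:Z\to\overline{\mathbb R}:=[-\infty,+\infty]$ is
$$f^D(z):=\sup_{z'\in Z}\big(C(z,z')-f(z')\big). \tag{2}$$
Clearly $f\leqslant g$ implies $g^D\leqslant f^D$. The set of all conjugates is denoted by $\Gamma_D(Z)$. Given $M\subset Z$, let $c_M$ be equal to $c$ on $M$ and to $+\infty$ elsewhere, and put
$$f_M:=(c_M)^D,\qquad p_M:=(f_M)^D.$$

Infinite values are treated as in [**7**, **8**]: $(+\infty)+(-\infty)=+\infty$, a difference $\gamma-b$ as in (2) means $-(b+(-\gamma))$, and $\sup\emptyset=-\infty$. For $\gamma<+\infty$ and $a,b\in\overline{\mathbb R}$ the usual rule
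$$\gamma-b\leqslant a\iff\gamma\leqslant a+b \tag{3}$$
remains valid. Indeed, both sides hold if $\gamma=-\infty$ or $b=+\infty$. Both mean $a=+\infty$ if $\gamma$ is finite and $b=-\infty$. In the remaining case $\gamma$ and $b$ are finite.

## 3. AUTOCONJUGATE REPRESENTATIONS

The following statement is [**8**, Theorem 4]. In its last assertion we do not need the hypothesis, made there, that $M$ lies in the domain of $c$.

**Theorem 2.** *Let $c:W\times Y\to\mathbb R\cup\{-\infty\}$ and let $M:W\rightrightarrows Y$ be $c$-monotone. Then some $q\in\Gamma_D(Z)$ satisfies $q^D=q$ and $f_M\leqslant q\leqslant p_M$. When $M$ is maximal $c$-monotone, one also has $M=\{z\in Z:q(z)=c(z)\}$.*

PROOF: Choose a well-ordering $\prec$ of $Z$ in which the points of $M$ come first, and define $q:Z\to\overline{\mathbb R}$ recursively by
$$q(z):=\max\big(c(z),s(z)\big),\qquad s(z):=\sup_{z'\prec z}\big(C(z,z')-q(z')\big). \tag{4}$$

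The inequality
$$C(z,z')\leqslant q(z)+q(z') \tag{5}$$
holds for $z'\prec z$ because $q\geqslant s$, and for $z'=z$ because $q\geqslant c$. By symmetry it holds for all $z,z'$, which means that $q^D\leqslant q$. Conversely, if $q(z)=s(z)$, then $q(z)$ is the supremum of some of the terms defining $q^D(z)$. If $q(z)=c(z)$, then $q(z)$ equals one of these terms, namely $C(z,z)-q(z)$. In both cases $q(z)\leqslant q^D(z)$. Hence $q=q^D\in\Gamma_D(Z)$.

Next, $q=c$ on $M$, by induction: the predecessors of a point $z\in M$ lie in $M$, and if $q=c$ at these points, then (1) gives $s(z)\leqslant c(z)$. Thus $q\leqslant c_M$. Conjugating gives $f_M\leqslant q$, and conjugating again gives $q\leqslant p_M$.

Finally, the set $\{z:q(z)=c(z)\}$ contains $M$ and is $c$-monotone by (5). So it equals $M$ when $M$ is maximal. ∎

The linear case follows, without reflexivity. We regard $X$ as a subspace of $X^{**}$.

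**Corollary 3.** ([**8**, **10**]) *Let $X$ be a real Banach space and let $M:X\rightrightarrows X^*$ be monotone. There is a closed proper convex function $q$ on $X\times X^*$ with $f_M\leqslant q\leqslant p_M$ and $q^*(x^*,x)=q(x,x^*)$ for all $(x,x^*)\in X\times X^*$. When $M$ is maximal monotone, $M=\{(x,x^*):q(x,x^*)=\langle x^*,x\rangle\}$.*

PROOF: Apply Theorem 2 to the duality pairing $c$, for which $q^D(x,x^*)=q^*(x^*,x)$. We have $q\geqslant c>-\infty$. Also $q\not\equiv+\infty$, since otherwise $q^D\equiv-\infty$. So $q$ is proper, and by (2) it is a supremum of continuous affine functions. ∎

**Remark 4.** The setting of [**8**] initially allows couplings with values in $\overline{\mathbb R}$. However, the proof there goes through condition (B), recalled below, and for the conjugacy (2) this condition says exactly that $c<+\infty$. The restriction cannot be dropped. If $Z$ is a single point and $c=+\infty$, then $f^D=+\infty$ for $f<+\infty$ and $f^D=-\infty$ for $f=+\infty$, so no function is autoconjugate. In the second assertion of [**8**, Theorem 4] the restriction is automatic. A point where $c=+\infty$ can be added to any $c$-monotone set, so a maximal one lies in the domain of $c$ only if $c<+\infty$ everywhere.

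Penot derives his theorem from a fixed point result for abstract dualities [**8**, Proposition 6]. We did not need it, but the same recursion applies in that setting.

Let $Z$ now be any set. A *duality* is a map $f\mapsto f^D$ of $\overline{\mathbb R}^Z$ into itself which turns infima into suprema. We call it *symmetric* if $f^D\leqslant g$ is equivalent to $g^D\leqslant f$. Symmetry is not listed among the hypotheses of [**8**, Proposition 6], but it is used in the proof, and we assume it. Let $e_{z,r}$ be the function equal to $r$ at $z$ and to $+\infty$ elsewhere, and put $G(z',z,r):=(e_{z',r})^D(z)$. Since $f=\inf_{z'}e_{z',f(z')}$, we have
$$f^D(z)=\sup_{z'\in Z}G\big(z',z,f(z')\big).$$
Each $G(z',z,\cdot)$ turns infima into suprema, and so is nonincreasing. Symmetry, applied to $e_{z',r}$ and $e_{z,t}$, gives
$$G(z',z,r)\leqslant t\iff G(z,z',t)\leqslant r. \tag{6}$$

The conditions imposed in [**8**] are:

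(A) if $h^D\leqslant h$, then $m:=(h+h^D)/2$ satisfies $m^D\leqslant m$;

(B) $\limsup_{r\to+\infty}\big(r-G(z,z,r)\big)>0$ for each $z\in Z$.

We use only the following consequence of them:

(F) for each $z\in Z$ there is $d(z)\in\overline{\mathbb R}$ with $G(z,z,d(z))=d(z)$.

To derive (F), fix $z$ and put $g:=G(z,z,\cdot)$, $S:=\{r\in\overline{\mathbb R}:g(r)\leqslant r\}$ and $d:=\inf S$. By (B), $d<+\infty$. For $r,r'\in S$ we have $g(r)\leqslant g(\min(r,r'))\leqslant r'$, whence $g(d)=\sup_{r\in S}g(r)\leqslant d$. This settles the case $d=-\infty$. If $d$ is finite, (A) applied to $h:=e_{z,d}$ shows that $(d+g(d))/2\in S$, so that $g(d)\geqslant d$.

**Proposition 5.** *Let $D$ be a symmetric duality on a set $Z$ satisfying* (F), *and let $p:Z\to\overline{\mathbb R}$ satisfy $p^D\leqslant p$. Then there is $q:Z\to\overline{\mathbb R}$ with $q^D=q$, $q\geqslant d$ and $p^D\leqslant q\leqslant p$.*

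In particular $q$ avoids the value $-\infty$ if $d$ or $p^D$ does. Some such proviso is needed, as the duality $f^D\equiv-\infty$ shows.

PROOF: Take any well-ordering $\prec$ of $Z$ and define
$$q(z):=\max\big(d(z),p^D(z),s(z)\big),\qquad s(z):=\sup_{z'\prec z}G\big(z',z,q(z')\big).$$
The inequality $G(z',z,q(z'))\leqslant q(z)$ holds for $z'\prec z$ by construction, and hence for $z\prec z'$ by (6). It holds for $z'=z$ because $G(z,z,q(z))\leqslant G(z,z,d(z))=d(z)$. Thus $s\leqslant q^D\leqslant q$.

From $p^D\leqslant q$ and symmetry we get $s\leqslant q^D\leqslant p$. Also $d\leqslant p$, since $p(z)<d(z)$ would give $p^D(z)\geqslant G(z,z,p(z))\geqslant d(z)>p(z)$. As $p^D\leqslant p$ too, we obtain $q\leqslant p$, and so $p^D\leqslant q^D$.

It follows that $q(z)\leqslant q^D(z)$ when $q(z)$ equals $s(z)$ or $p^D(z)$. In the remaining case, $q(z)=d(z)=G(z,z,q(z))\leqslant q^D(z)$. ∎

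## REFERENCES

[1] S. Artstein-Avidan, S. Sadovsky and K. Wyczesany, 'A zoo of dualities', arXiv:2110.11308 (2021).

[2] H.H. Bauschke and X. Wang, 'The kernel average for two convex functions and its application to the extension and representation of monotone operators', *Trans. Amer. Math. Soc.* **361** (2009), 5947–5965.

[3] S. Fitzpatrick, 'Representing monotone operators by convex functions', in *Workshop/Miniconference on Functional Analysis and Optimization (Canberra, 1988)*, Proc. Centre Math. Anal. Austral. Nat. Univ. **20** (Australian National University, Canberra, 1988), pp. 59–65.

[4] N. Ghoussoub and A. Moameni, 'Metric selfduality and monotone vector fields on manifolds', arXiv:1512.02703 (2015).

[5] J.R. Isbell, 'Six theorems about injective metric spaces', *Comment. Math. Helv.* **39** (1964), 65–76.

[6] M. Marques Alves and B.F. Svaiter, 'Fixed points of generalized conjugations', arXiv:0802.2276 (2008).

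[7] J.-J. Moreau, 'Inf-convolution, sous-additivité, convexité des fonctions numériques', *J. Math. Pures Appl.* **49** (1970), 109–154.

[8] J.-P. Penot, 'Autoconjugate functions and representations of monotone operators', *Bull. Austral. Math. Soc.* **67** (2003), 277–284.

[9] J.-P. Penot and C. Zălinescu, 'Some problems about the representation of monotone operators by convex functions', *ANZIAM J.* **47** (2005), 1–20.

[10] B.F. Svaiter, 'Fixed points in the family of convex representations of a maximal monotone operator', *Proc. Amer. Math. Soc.* **131** (2003), 3851–3859.
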